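\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\lin}{lin}

\title{Smooth Reparameterizations That Preserve Approximate KKT Points:\\ A Characterization by Symmetric Cones}
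\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Squaring the variables turns optimization over a product of simplices into optimization on a manifold, whose second-order KKT points correspond to the weak second-order KKT points of the original problem. We determine how far this principle extends. Call a smooth reparameterization of a convex set \emph{stable} if, for all objectives, it maps $\eps$-approximate second-order KKT points to $O(\eps)$-approximate ones. We prove that a stable reparameterization, by a manifold of any dimension, forces every tangent cone of the set to be the product of a linear space and a symmetric cone, and that its second derivatives form a Jordan algebra. A closed convex cone has a stable reparameterization if and only if it is a product of a linear space, half-lines, second-order cones, and real, complex or quaternionic semidefinite cones. A polyhedron has one if and only if it is simple, and then every stable reparameterization is locally a block Hadamard map. For the second-order cone in $\R^{n+1}$, the least dimension of a stable reparameterization is $\Theta(2^{n/2})$.
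\end{abstract}

\section{Introduction}
Many constrained problems have the form
\begin{equation}\tag{$P$}\label{P}
\min_{v\in\F} f(v),
\end{equation}
where $f$ is smooth and $\F\subseteq\R^d$ is closed and convex. One way to remove the constraint is to choose a Riemannian manifold $\M$ and a smooth surjection $\varphi:\M\to\F$, called a \emph{reparameterization}, and to solve
\begin{equation}\tag{$P_{\mathrm{smooth}}$}\label{Ps}
\min_{\theta\in\M} f(\varphi(\theta)).
\end{equation}
The standard examples are the Hadamard map $\theta\mapsto\theta\odot\theta$ from the sphere to the simplex, squared slack variables, and the factorization $Y\mapsto YY^T$ of Burer and Monteiro~\cite{BM}.

For the Hadamard map, Li et al.~\cite{LMY} showed that the second-order KKT points of \eqref{Ps} are the preimages of the weak second-order KKT points of \eqref{P}. Kumar et al.~\cite{KRSA} extended this to products of simplices and to elementwise maps $\psi\ge0$ with $\psi(0)=0$ and $\psi''>0$. They raised the question of which other transformations preserve KKT points. Ding and Wright~\cite{DW1,DW2} proved related correspondences for inequality and semidefinite constraints. Louren\c{c}o et al.~\cite{LFF} used squared slacks for symmetric cones. Tang and Toh~\cite{TT} treated general polyhedra, for which the squared variables range over a possibly singular variety. Levin et al.~\cite{LKB} characterized when a given $\varphi$ maps second-order critical points to stationary points. They left for future work both approximate critical points and obstructions to the existence of good reparameterizations.

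All of these constructions are squares of some kind, and the constraints they handle are linear, second-order or semidefinite. We show that this is forced, provided the correspondence is required to hold for the points that algorithms actually return. Those points have gradient norm at most $\eps$ and Hessian at least $-\sqrt\eps$~\cite{NP,ABBC}. We call $\varphi$ \emph{stable} if it maps them to points that satisfy the weak second-order KKT conditions of \eqref{P} to accuracy $O(\eps)$. Stability is what allows a complexity bound for \eqref{Ps} to be transferred to \eqref{P} without loss.

\paragraph{Contributions:}
\begin{itemize}
\item If $\varphi$ is stable near a point $\theta$, then its second derivatives at $\theta$ form a Jordan algebra. Hence the tangent cone of $\F$ at $\varphi(\theta)$ is a linear space times a symmetric cone with no exceptional factor (Theorem~\ref{thm:main}). We assume nothing about the form of $\varphi$, the dimension of $\M$, or the symmetry of either.
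\item Conversely, every set defined by a nondegenerate constraint in such a cone has a stable reparameterization (Theorem~\ref{thm:exist}). This settles existence for all closed convex cones and all polyhedra.
\item For products of simplices, and more generally simple polyhedra, we find all stable reparameterizations (Corollary~\ref{cor:poly}). This answers the question of~\cite{KRSA} in its stable form. For every other polytope, including the $\ell_1$ ball and the Birkhoff polytope, any reparameterization degrades the accuracy from $\eps$ to order $\sqrt\eps$ or worse (Proposition~\ref{prop:loss}).
\item For the second-order cone in $\R^{n+1}$, the least dimension of a stable reparameterization lies between $2^{\lfloor n/2\rfloor}$ and $2^{\lceil n/2\rceil+1}$ (Corollary~\ref{cor:soc}).
\end{itemize}

Symmetric cones thus play the same role for smooth reparameterization as they do for self-scaled barriers~\cite{Guler}. The quadratic maps in the existence theorem are classical~\cite[Chapter XVI]{FK}. The closest precedent that we know for the converse is the theorem of Mendes and Radeschi~\cite{MR} that the quadratic basic polynomials of a singular Riemannian foliation form a Jordan algebra. There the fibers are assumed to be exactly equidistant. Here we start from an inequality with an unspecified constant and must recover the exact algebraic identity.

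\section{Reparameterization of \eqref{P}}\label{sec:reparam}
Passing to the affine hull, we assume that $\F$ has nonempty interior. For $v\in\F$, let
\[
N(v)=\{y:\ip{y}{v'-v}\ge0\text{ for all }v'\in\F\}
\]
be the inner normal cone. The tangent cone $T(v)$ is its dual, and its lineality space is $\lin T(v)=N(v)^\perp$. Smooth means $C^\infty$. Manifolds are finite dimensional and have no boundary.

A \emph{quadratic model} $(V,\A)$ consists of a Euclidean space $V$ and a linear space $\A$ of symmetric operators on $V$ that contains $I$. We give $\A$ the trace inner product and define $Q:V\to\A$ by
\begin{equation}\label{eq:Q}
\ip{A}{Q(w)}=\ip{w}{Aw}\quad(A\in\A),\qquad\text{so that}\quad DQ(w)^*A=2Aw .
\end{equation}
Let $\A_+$ be the cone of positive semidefinite elements of $\A$, and let $K\subseteq\A$ be its dual cone. Then $K$ is the closed convex hull of $Q(V)$.

The space $\A$ is a \emph{Jordan algebra} if $A^2\in\A$ for all $A\in\A$. It then contains $AB+BA$ and $ABA$ for $A,B\in\A$, and it contains the spectral projections of its elements. In particular $K=\A_+$. A nonzero projection $p\in\A$ is \emph{primitive} if it is not the sum of two nonzero projections in $\A$; in that case $p\A p=\R p$. Every projection in $\A$ is a sum of mutually orthogonal primitive ones.

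We call the cone $\A_+$ of such an algebra, and any linearly isomorphic cone, a \emph{special symmetric cone}. By the theorems of Jordan, von Neumann and Wigner and of Albert (see~\cite{FK}), these are exactly the finite products of half-lines, second-order cones, and cones of positive semidefinite real, complex or quaternionic matrices. Among the irreducible symmetric cones, only the exceptional one of dimension $27$ is missing.

A vector $w$ is \emph{separating} if $Aw=0$ and $A\in\A$ imply $A=0$. One can always arrange that such a vector exists, by letting $\A$ act on $\operatorname{End}(V)$ by left multiplication. Diagonal matrices acting on $\R^n$ give $Q(w)=w\odot w$. Symmetric matrices acting on $\R^{n\times n}$ give a multiple of $YY^T$.

Now let $\A$ be a Jordan algebra with a separating vector. Suppose that the convex set $\F$ is described by a smooth map $G:\R^d\to\A$ through a constraint that is nondegenerate in the usual sense~\cite{BS}:
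\begin{equation}\label{eq:nondeg}
\F=\{v:G(v)\in K\},\qquad \im DG(v)+\lin T_K(G(v))=\A\quad\text{for all }v\in\F .
\end{equation}
We put
\begin{equation}\label{eq:lift}
\M=\{(v,w)\in\R^d\times V:G(v)=Q(w)\},\qquad\varphi(v,w)=v .
\end{equation}

\begin{proposition}
The set $\M$ in \eqref{eq:lift} is an embedded submanifold. It is compact if $\F$ is.
\end{proposition}
\begin{proof}
If $Aw=0$, then the positive and negative parts of $A$ also annihilate $w$. Hence $\ker DQ(w)^*$ is the span of $\{B\in\A_+:Bw=0\}$, which is the inner normal cone of $K$ at $Q(w)$. So $\im DQ(w)=\lin T_K(Q(w))$. By \eqref{eq:nondeg}, the map $G(v)-Q(w)$ is a submersion along $\M$. Compactness follows from $\|w\|^2=\tr G(v)$.
\end{proof}

\begin{remark}\label{rem:psi}
For a product of simplices and Euclidean spaces, let $G$ list the simplex coordinates and let $\A$ be diagonal. Then \eqref{eq:lift} is the product Hadamard map. The maps of~\cite{KRSA} are this map in other coordinates. Indeed, if $\psi\ge0$ is smooth with $\psi(0)=0$ and $\psi''>0$, then $\chi(t)=t\sqrt{\psi(t)/t^2}$ is a diffeomorphism of $\R$, and $\psi=\chi^2$.
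\end{remark}

\section{KKT Analysis}
We use a form of the weak second-order conditions that does not depend on how $\F$ is described. A \emph{test curve at $v$} is a $C^3$ curve $\gamma:[-1,1]\to\F$ with $\gamma(0)=v$ whose first three derivatives have norm at most $1$.

\begin{definition}
Let $\eps\ge0$. A point $v\in\F$ is an \emph{$\eps$-KKT point} of \eqref{P} if every test curve $\gamma$ at $v$ satisfies
\[
|(f\circ\gamma)'(0)|\le\eps,\qquad (f\circ\gamma)''(0)\ge-\sqrt\eps .
\]
A point $\theta\in\M$ is an \emph{$\eps$-KKT point} of \eqref{Ps} if
\[
\|\operatorname{grad}(f\circ\varphi)(\theta)\|\le\eps,\qquad \operatorname{Hess}(f\circ\varphi)(\theta)\succeq-\sqrt\eps\,I .
\]
\end{definition}

\begin{remark}
For a polyhedron, the $0$-KKT points are exactly the weak second-order KKT points of~\cite{KRSA}. The curves $v+t^2h$ give $\nabla f(v)\in N(v)$, and the curves $v+th$ give $\nabla^2f(v)\succeq0$ on the directions of the smallest face containing $v$. Conversely, every test curve has $\gamma'(0)$ parallel to that face and $\gamma''(0)\in T(v)$.
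\end{remark}

An objective $f\in C^3(\R^d)$ is \emph{normalized at $v$} if its derivatives of orders $1,2,3$ have norm at most $1$ on the unit ball around $v$.

\begin{definition}\label{def:stable}
A smooth map $\varphi:\M\to\F$ is \emph{stable at $\theta_0$} if there are a neighborhood $O$ of $\theta_0$ and a constant $\kappa$ with the following property. For all $\theta\in O$, all $\eps\ge0$ and all $f$ normalized at $\varphi(\theta)$, if $\theta$ is an $\eps$-KKT point of \eqref{Ps}, then $\varphi(\theta)$ is a $\kappa\eps$-KKT point of \eqref{P}. The map is \emph{stable} if it is stable at every point.
\end{definition}

The reverse implication holds for every smooth $\varphi$, because the image of a slowly traversed geodesic is a test curve. So for $\eps=0$ a stable map has the two-way correspondence proved in~\cite{LMY,KRSA}.

We next remove the objective from the definition. Let $\mathcal L$ be the set of affine functions $\ell$ with $\ell\ge0$ on $\F$ and $\|\nabla\ell\|\le1$. A vector $h$ is \emph{admissible at $v$} if $\|h\|\le1$ and $\ip{\nabla\ell}{h}^2\le\ell(v)$ for all $\ell\in\mathcal L$. On $\F$ we use the metric
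\[
\delta(v,v')=\|v-v'\|+\sup_{\ell\in\mathcal L}\bigl|\sqrt{\ell(v)}-\sqrt{\ell(v')}\bigr|\ \le\ \|v-v'\|+\|v-v'\|^{1/2}.
\]
It is a variant of Dubiner's metric~\cite{Dubiner}. On the simplex it is equivalent to the Hellinger distance.

\begin{lemma}\label{lem:curves}
(i) If $\gamma$ is a test curve at $v$, then $\gamma'(0)/2$ is admissible and $\delta(v,\gamma(t))\le2|t|$ for $|t|\le1/2$.

(ii) For $v$ in a bounded subset of $\F$ there is a common $\eta>0$ such that, for every $h$ admissible at $v$, some test curve at $v$ has $\gamma'(0)=\eta h$.
\end{lemma}
\begin{proof}
(i) This is Glaeser's inequality~\cite{Glaeser}. The function $F=\ell\circ\gamma\ge0$ satisfies $|F'|,|F''|\le1$. For $|t|\le1/2$, a Taylor step of size $-F'(t)/2$ gives $F'(t)^2\le\frac83F(t)$. Both claims follow.

(ii) Fix a ball of center $a$ and radius $r$ in $\F$, and let $\mu=1/(4r)$. If $\ell\in\mathcal L$ has unit gradient, then $\ell(a)\ge r$ and $\ell(v+th)\ge\ell(v)-|t|\sqrt{\ell(v)}\ge-t^2/4$. So $(1-\mu t^2)(v+th)+\mu t^2a$ lies in $\F$ whenever $\mu t^2\le1$. Now rescale time.
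\end{proof}

\begin{proposition}\label{prop:equiv}
For a smooth map $\varphi:\M\to\F$ and $\theta_0\in\M$, the following are equivalent.
\begin{enumerate}
\item[(a)] The map $\varphi$ is stable at $\theta_0$.
\item[(b)] There are a neighborhood $O$ of $\theta_0$ and a constant $\kappa$ such that $\varphi^{-1}(\operatorname{int}\F)$ is dense in $O$ and, for $\theta\in O$, every vector admissible at $\varphi(\theta)$ equals $D\varphi(\theta)u$ for some $u$ with $\|u\|\le\kappa$.
\item[(c)] There is a constant $\kappa$ such that, for $\theta$ near $\theta_0$ and $v'\in\F$ near $\varphi(\theta_0)$, some $\theta'\in\varphi^{-1}(v')$ satisfies $\dist(\theta,\theta')\le\kappa\,\delta(\varphi(\theta),v')$.
\end{enumerate}
\end{proposition}
\begin{proof}
(a)$\Rightarrow$(b). Shrink $O$ so that its closure is compact. Let $\|y\|=1$, $0<\tau\le1$ and $f=\tau\ip{y}{\cdot}$. Each $\theta\in O$ is an $\eps$-KKT point with $\eps=\max(\tau\|D\varphi(\theta)^*y\|,C\tau^2)$. By Lemma~\ref{lem:curves}(ii), $\tau\eta\ip{y}{h}\le\kappa\eps$ for every admissible $h$. Letting $\tau\to0$ gives $\eta\ip{y}{h}\le\kappa\|D\varphi(\theta)^*y\|$ for all $y$. By duality, $h=D\varphi(\theta)u$ with $\|u\|\le\kappa/\eta$.

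Suppose that a nonempty open subset of $O$ is mapped into $\partial\F$. Choose $\theta$ in it where $D\varphi$ has maximal rank, and put $v=\varphi(\theta)$. A neighborhood of $\theta$ is mapped onto a submanifold $\Sigma\subseteq\partial\F$. A nonzero $y\in N(v)$ is normal to $\Sigma$ at $v$, so $\ip{y}{v'-v}\le C\|v'-v\|^2$ for $v'\in\Sigma$ near $v$. Let $f$ be a small positive multiple of $C\|\cdot-v\|^2-\ip{y}{\cdot-v}$. Then $\theta$ is a local minimizer of $f\circ\varphi$. But $f$ has negative second derivative along a test curve $v+\eta t^2(a-v)$ with $a\in\operatorname{int}\F$. This contradicts (a) with $\eps=0$.

(b)$\Rightarrow$(c). First let $v=\varphi(\theta)$ and $v'$ be interior points. Put $\rho=\delta(v,v')$ and $v_s=(1-s)v+sv'$. For $\ell\in\mathcal L$ and $0<s<1$,
\[
|\ip{\nabla\ell}{v'-v}|\le\rho\bigl(\sqrt{\ell(v)}+\sqrt{\ell(v')}\bigr)\le\rho\bigl(s^{-1/2}+(1-s)^{-1/2}\bigr)\sqrt{\ell(v_s)} .
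\]
By (b), $D\varphi$ is surjective on $O\cap\varphi^{-1}(\operatorname{int}\F)$. Lift the segment by solving $\dot\theta_s=D\varphi(\theta_s)^+(v'-v)$, starting at $\theta$, where $^+$ denotes the pseudoinverse. The speed is at most $\kappa\rho(s^{-1/2}+(1-s)^{-1/2})$, so the length is at most $4\kappa\rho$. For $\theta$ near $\theta_0$ and small $\rho$, the solution stays in a compact subset of $O$ and therefore exists up to $s=1$. The general case follows by density, compactness and continuity of $\delta$.

(c)$\Rightarrow$(a). Let $\theta$ be an $\eps$-KKT point near $\theta_0$, and let $\gamma$ be a test curve at $v=\varphi(\theta)$. By Lemma~\ref{lem:curves}(i), for $|t|\le t_0$ the point $\gamma(t)$ has a preimage within distance $2\kappa|t|$ of $\theta$. Taylor's theorem on $\M$ gives
\[
f(\gamma(t))\ge f(v)-2\kappa\eps|t|-2\kappa^2\sqrt\eps\,t^2-C|t|^3 ,
\]
where $t_0$ and $C$ are independent of $\theta$, $f$ and $\gamma$. Thus $|(f\circ\gamma)'(0)|\le2\kappa\eps$. Adding the inequalities for $\pm t$ gives
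\[
(f\circ\gamma)''(0)\ge-4\kappa\eps/t-4\kappa^2\sqrt\eps-C't\qquad(0<t\le t_0).
\]
Take $t=\sqrt\eps$, or let $t\to0$ if $\eps=0$. If $\sqrt\eps>t_0$, use $|(f\circ\gamma)''(0)|\le2$ instead.
\end{proof}

By (b), stability does not depend on the Riemannian metric or on the affine coordinates. Condition (c) is a lifting property of the kind that defines Lipschitz quotient maps~\cite{BJLPS}. We need its homogeneous version.

\begin{definition}
For a quadratic model, put
\[
\delta_\A(x,x')=\sup\bigl\{|\sqrt{\ip Bx}-\sqrt{\ip B{x'}}|:B\in\A,\ 0\preceq B\preceq I\bigr\}.
\]
The model is \emph{regular} if there is a constant $\kappa$ such that, for all $w\in V$ and $x\in K$, some $w'\in Q^{-1}(x)$ satisfies $\|w'-w\|\le\kappa\,\delta_\A(Q(w),x)$.
\end{definition}

For a regular model, $Q:V\to K$ is surjective and satisfies (c) at every point, so it is stable. The next result goes in the other direction. If $v=\varphi(\theta)$ and $y\in\spn N(v)$, then $\theta$ is a critical point of $\ip y\varphi$. We write $H_y$ for its Hessian at $\theta$. For $e$ in the relative interior of $N(v)$ we have $\pm H_y\preceq C_yH_e$, so $\ker H_e\subseteq\ker H_y$.

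\begin{proposition}\label{prop:blowup}
Let $\varphi$ be stable at $\theta$, and put $v=\varphi(\theta)$, $E=\spn N(v)$ and $U=\ker D\varphi(\theta)$.
\begin{enumerate}
\item[(i)] We have $\im D\varphi(\theta)=E^\perp$.
\item[(ii)] Suppose $E\ne0$ and fix $e$ in the relative interior of $N(v)$. Give $V=U/(U\cap\ker H_e)$ the inner product $H_e$, and view the forms $H_y$, $y\in E$, as operators on $V$. They form a regular quadratic model $\A$. The map $y\mapsto H_y$ is an isomorphism from $E$ to $\A$ that takes $N(v)$ onto $\A_+$.
\end{enumerate}
\end{proposition}
\begin{proof}
Choose coordinates with $\theta=0$ and $v=0$, and write $\varphi(u)=Lu+P(u)+O(\|u\|^3)$ with $P$ quadratic. Clearly $\im L\subseteq E^\perp$. We claim that for $u\in U$ and $x\in T(v)$ there is $u'\in U$ with
\begin{equation}\label{eq:blow}
P(u')\in x+\im L,\qquad \|u'-u\|\le C\sup_{y\in N(v),\,\|y\|\le1}\bigl|\sqrt{\ip y{P(u)}}-\sqrt{\ip yx}\bigr|=:C\rho .
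\end{equation}
For $t\downarrow0$, choose $x_t\to x$ with $t^2x_t\in\F$, and write $\varphi(tu)=t^2p_t$, so that $p_t\to P(u)$. Write $\ell\in\mathcal L$ as $t^2b+\ip y\cdot$ with $b\ge0$. Its contribution to $t^{-1}\delta(t^2p_t,t^2x_t)$ is
\[
\bigl|\sqrt{b+\ip y{p_t}}-\sqrt{b+\ip y{x_t}}\bigr| .
\]
Along a sequence with $b\to\infty$, this tends to $0$. Along a sequence on which $b$ and $y$ converge, the limit of $y$ lies in $N(v)$, so the limit of the contribution is at most $\rho$. Hence $\limsup t^{-1}\delta(t^2p_t,t^2x_t)\le\rho$. By (c) there are $u_t$ with $\varphi(tu_t)=t^2x_t$ and $\limsup\|u_t-u\|\le C\rho$. Since $t^{-1}Lu_t+P(u_t)+O(t)=x_t$, any limit point $u'$ of $u_t$ satisfies \eqref{eq:blow}.

(i) Let $h\in E^\perp\subseteq T(v)$. By \eqref{eq:blow}, $h=P(u')+Lu''$ for some $u'\in U$ and some $u''$. The midpoint of the two points $\varphi(\pm tu'+t^2u'')$ lies in $\F$ and equals $t^2h+O(t^4)$. The same argument applies to $-h$. Thus $\dist(sh,\F)=O(s^2)$ for small $s$ of either sign, and so $\ell(0)+s\ip{\nabla\ell}h+Cs^2\ge0$ for these $s$ and all $\ell\in\mathcal L$. Enlarging $C$ and taking $s=-\ip{\nabla\ell}h/(2C)$ shows that a positive multiple of $h$ is admissible. By (b), $h\in\im L$.

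(ii) By (i) and \eqref{eq:blow}, $P$ induces a surjection from $V$ onto $T(v)/E^\perp$. This is the dual cone of $N(v)$ in $E^*$. It has nonempty interior, because $N(v)$ is pointed. Since $H_y(u,u)=2\ip y{P(u)}$, the map $y\mapsto H_y$ is injective, and $H_y\succeq0$ on $V$ exactly when $y\in N(v)$. By equivalence of norms, \eqref{eq:blow} is the regularity inequality.
\end{proof}

\section{Main Results}
We begin with existence.

\begin{theorem}\label{thm:exist}
Let $\A$ be a Jordan algebra with a separating vector. Then $Q:V\to K$ is a stable reparameterization. If $\F$ satisfies \eqref{eq:nondeg}, then \eqref{eq:lift} is a stable reparameterization of $\F$.
\end{theorem}
\begin{proof}
We check Proposition~\ref{prop:equiv}(b), first for $Q$. Let $h$ be admissible at $x=Q(w)$, and let $A=\sum_i\lambda_ip_i$ be a spectral decomposition in $\A$. Admissibility gives $\ip{p_i}h^2\le\|p_i\|_F\ip{p_i}x$, and $\sum_i\|p_i\|_F\le\dim V$. By the Cauchy--Schwarz inequality,
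\[
\ip Ah^2\le\dim V\cdot\sum_i\lambda_i^2\ip{p_i}x=\dim V\cdot\|Aw\|^2 .
\]
By \eqref{eq:Q} and duality, $h=DQ(w)u$ with $\|u\|\le\frac12\sqrt{\dim V}$. The separating vectors form a nonempty Zariski open set, and $Q$ maps them into $\operatorname{int}K$. So $Q$ is stable. By (c) it is an open map to $K$, and by homogeneity it is surjective.

Consequently \eqref{eq:lift} is surjective. Let $(v,w)\in\M$ and let $h$ be admissible for $\F$ at $v$. Apply Lemma~\ref{lem:curves}(ii) in $\F$, compose the resulting curve with $G$, rescale time, and apply Lemma~\ref{lem:curves}(i) in $K$. This shows that a locally uniform multiple of $DG(v)h$ is admissible for $K$. Hence $DG(v)h=DQ(w)u$ with $u$ locally bounded, and $(h,u)$ is a tangent vector of $\M$ that lifts $h$.

For density, \eqref{eq:nondeg} provides $h$ with $DG(v)h\in I+\lin T_K(G(v))$. This vector is interior to $T_K(G(v))$, so $G(v+th)\in\operatorname{int}K$ for small $t>0$. Since $Q$ is open, the interior points $v+th$ have preimages that converge to $(v,w)$.
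\end{proof}

By Remark~\ref{rem:psi}, the Hadamard map and all the maps of~\cite{KRSA} are stable. Our main theorem is the converse.

\begin{theorem}\label{thm:main}
Let $\F$ be closed and convex, and let the smooth map $\varphi:\M\to\F$ be stable at $\theta$. Then the tangent cone of $\F$ at $\varphi(\theta)$ is linearly isomorphic to the product of a linear space and a special symmetric cone. Moreover, if $\varphi(\theta)\in\partial\F$, the Hessians in Proposition~\ref{prop:blowup}(ii) form a Jordan algebra.
\end{theorem}

The cone $\A_+$ of a Jordan algebra is self-dual. So Theorem~\ref{thm:main} follows from Proposition~\ref{prop:blowup} and the next statement.

\begin{theorem}\label{thm:jordan}
In a regular quadratic model, $\A$ is a Jordan algebra.
\end{theorem}

For the rest of this section, $(V,\A)$ is a regular model. Call a subspace $W\subseteq V$ \emph{saturated} if $Q^{-1}(Q(W))=W$, and \emph{exposed} if $W=\ker B$ for some $B\in\A_+$. The inner normal cone of $K$ at $Q(w)$ is $F_w=\{B\in\A_+:Bw=0\}$. Proposition~\ref{prop:blowup}(i), applied to $Q$, gives
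\begin{equation}\label{eq:H}
\{A\in\A:Aw=0\}=\spn F_w .
\end{equation}
The right side depends only on $Q(w)$. Hence the kernel of every element of $\A$ is saturated.

The first lemma is the only topological step. Topological arguments for the convexity of joint numerical ranges appear in~\cite{GJK}; ours rests on a continuous right inverse of $Q$.

\begin{lemma}\label{lem:convex}
If $W$ is a saturated subspace, then $Q(W)$ is a closed convex cone.
\end{lemma}
\begin{proof}
Let $\Omega=\{x\in K:\tr x=1\}$, which is the image of the unit sphere $\mathbb S(V)$. We first construct a continuous $\sigma:\Omega\to\mathbb S(V)$ with $Q\circ\sigma=\mathrm{id}$.

Suppose that $x=Q(w)\in\operatorname{int}K$ and $|\ip Bh|\le\sqrt{\ip Bx}$ for all $B\in\A$ with $0\preceq B\preceq I$. Then $\delta_\A(x,x+th)\le t$ for small $t>0$. By regularity and a limit, $h=DQ(w)u$ with $\|u\|\le\kappa$. In particular $DQ(w)$ is surjective.

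Fix $w_*$ with $x_*=Q(w_*)\in\Omega\cap\operatorname{int}K$. For $x\in\Omega$ put $x_s=(1-s)x_*+sx$. For $0\preceq B\preceq I$ and $s<1$,
\[
|\ip B{x-x_*}|\le\|B\|\le C\sqrt{\ip B{x_*}}\le C(1-s)^{-1/2}\sqrt{\ip B{x_s}} .
\]
The solution of $\dot w_s=DQ(w_s)^+(x-x_*)$, $w_0=w_*$, satisfies $Q(w_s)=x_s$. It therefore stays on $\mathbb S(V)$, exists for $s<1$, and depends continuously on $x$. Its speed is at most $\kappa C(1-s)^{-1/2}$, so it converges as $s\to1$, uniformly in $x$. Let $\sigma(x)$ be the limit.

We now show by induction on $\dim W\ge1$ that the compact set $Z=Q(\mathbb S(W))$ is convex. Let $D$ be its convex hull, which we may assume is not a point. A proper exposed face of $D$ is the convex hull of $Q(\mathbb S(W'))$, where $W'\subsetneq W$ is the lowest eigenspace of the compression to $W$ of some $A\in\A$. The subspace $W'$ is saturated, since within $W$ it is defined by a linear equation in $Q(w)$. By induction, $Z$ contains the relative boundary $\partial D$.

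Suppose that $Z$ misses a point of $D$. Radial projection from that point is a retraction $r:Z\to\partial D$. By saturation $\sigma(\partial D)\subseteq\mathbb S(W)$, and $r\circ Q\circ\sigma$ is the identity of $\partial D$. Since $Q$ is even, the image of $\sigma$ contains no antipodal pair. So $\sigma|_{\partial D}$ misses a point of $\mathbb S(W)$ and is null-homotopic. The identity of the sphere $\partial D$ is then null-homotopic, which is impossible.
\end{proof}

For a saturated $W\ne0$, call $w\in W$ \emph{generic} if $Q(w)$ lies in the relative interior of $Q(W)$. If $A\in\A$ has a positive semidefinite compression to $W$ and $\ip w{Aw}=0$ for a generic $w$, then that compression is zero. In particular, every element of $F_w$ annihilates $W$.

\begin{lemma}\label{lem:kernel}
The kernel of every $A\in\A$ is exposed.
\end{lemma}
\begin{proof}
The zero subspace is $\ker I$. Otherwise take $w$ generic in $W=\ker A$. By \eqref{eq:H}, $A=B_1-B_2$ with $B_1,B_2\in F_w$. Both annihilate $W$, so $\ker(B_1+B_2)=W$.
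\end{proof}

\begin{lemma}\label{lem:compress}
Let $W\ne0$ be exposed, and let $\B$ be the space of compressions of $\A$ to $W$. Then $(W,\B)$ is a regular model, and every subspace exposed for $\B$ is exposed for $\A$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:convex}, the quadratic map of $\B$ is onto the dual cone of $\B_+$. Compression preserves the inequalities $0\preceq B\preceq I$, so $\delta_\A\le\delta_\B$ on images of points of $W$. Preimages of points of $Q(W)$ lie in $W$. Hence $(W,\B)$ is regular.

Let $0\ne W'\subseteq W$ be the kernel of some $B_0\in\B_+$. It is saturated; choose $w$ generic in it. The common kernel $W''$ of $F_w$ is exposed, and $W'\subseteq W''\subseteq W$. Let $z\in W''$. By \eqref{eq:H}, $Q(z)=DQ(w)u$ for some $u$. Therefore $\ip B{Q(z)}\le2\|u\|\sqrt{\ip B{Q(w)}}$ for $0\preceq B\preceq I$, and so
\[
\delta_\A\bigl(Q(w),Q(w)+tQ(z)\bigr)\le t\|u\|\qquad(t>0).
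\]
Regularity gives $w_t\in W$ with $Q(w_t)=Q(w)+tQ(z)$ and $\|w_t-w\|=O(t)$. Then
\[
t\ip z{B_0z}=\ip{w_t}{B_0w_t}=\ip{w_t-w}{B_0(w_t-w)}=O(t^2).
\]
Thus $z\in W'$, and $W'=W''$.
\end{proof}

\begin{lemma}\label{lem:face}
Assume that Theorem~\ref{thm:jordan} holds for all models whose space of operators has dimension less than $\dim\A$. Let $S\in\A_+$ be nonzero with $W=\ker S\ne0$, and let $E=\{A\in\A:AW=0\}$.
\begin{enumerate}
\item[(i)] The operators $\bar A=S^+A$, $A\in E$, form a Jordan algebra on $W^\perp$ with the inner product $\ip\cdot{S\,\cdot}$.
\item[(ii)] If $w$ is generic in $W$, then $R=\A w\cap W^\perp$ is invariant under $AS^+$ for every $A\in E$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $w$ be generic in $W$. By \eqref{eq:H}, $E=\spn F_w$, and $S$ lies in the relative interior of $F_w$. Let $\bar U$ be the orthogonal projection of $\ker DQ(w)=(\A w)^\perp$ to $W^\perp$. Apply Proposition~\ref{prop:blowup}(ii) to $Q$ at $w$, with $e=S$. It says that the compressions of the operators $\bar A$ to $\bar U$, taken in the inner product given by $S$, form a regular model. This model is isomorphic to $E$, and its positive cone corresponds to $F_w$. Since $I\notin E$, it is a Jordan algebra by assumption. So each $A\in E$ can be written
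\[
A=\sum_i\lambda_ic_i,\qquad c_i\in F_w,\qquad\sum_ic_i=S,
\]
where the compressions of the $\bar c_i$ to $\bar U$ are projections.

We claim that each $\bar c_i$ is itself a projection. Otherwise it has an eigenvalue $\lambda\in(0,1)$, and $\ker(c_i-\lambda S)\supsetneq W$. By Lemma~\ref{lem:kernel}, some $B\in\A_+$ has this kernel. It lies on the relative boundary of $F_w$, so its compression to $\bar U$ is singular. Since $B\succeq0$, it annihilates a nonzero vector of $\bar U$. So does $c_i-\lambda S$. This is impossible, because the compression of $\bar c_i$ has no eigenvalue $\lambda$.

Orthogonal projections that sum to the identity are mutually orthogonal. Thus $\bar A^2=\sum_i\lambda_i^2\bar c_i$, which proves (i).

If an orthogonal projection $p$ compresses to a projection on the range of an orthogonal projection $\Pi$, then $\Pi p(I-\Pi)p\Pi=0$, so that range is invariant under $p$. Hence $\bar U$ is invariant under every $\bar c_i$, and so under every $\bar A$. The space $R$ is the orthogonal complement of $\bar U$ in $W^\perp$ for the original inner product. Taking adjoints gives (ii).
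\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:jordan}]
We use induction on $\dim\A$. The case $\A=\R I$ is clear, so let $\dim\A\ge2$. Let $m$ be the least rank of a nonzero element of $\A_+$; then $m<\dim V$. By Lemmas~\ref{lem:kernel} and~\ref{lem:face}(i), every nonzero singular $A\in\A$ belongs to one of the Jordan algebras $E$. By the law of inertia, its positive part in that algebra has rank equal to the number $n_+(A)$ of positive eigenvalues of $A$. Therefore
\begin{equation}\label{eq:inertia}
A\in\A\text{ singular}\quad\Longrightarrow\quad n_+(A)=0\ \text{ or }\ n_+(A)\ge m .
\end{equation}

\emph{Step 1: a projection of rank $m$.} Let $c\in\A_+$ have rank $m$, and let $e\in\A$ be positive definite. Let $\lambda$ be the smallest positive eigenvalue of $e^{-1/2}ce^{-1/2}$. Then $c-\lambda e$ is singular and $n_+(c-\lambda e)<m$. By \eqref{eq:inertia}, $\lambda$ is the only positive eigenvalue, so $ce^{-1}c\in\R c$. Taking $e=I$, we may scale $c$ to be a projection. Taking $e=I-tA$ and expanding in $t$ gives
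\begin{equation}\label{eq:cAc}
cAc\in\R c,\qquad cA^2c\in\R c\qquad(A\in\A).
\end{equation}

\emph{Step 2: block form.} Put
\[
\B=(I-c)\A(I-c),\qquad \T=\{g:\ g=(I-c)gc,\ \ g+g^T\in\A\}.
\]
By Lemma~\ref{lem:compress} and induction, $\B$ is a Jordan algebra on $\ker c$. We call $(I-c)A(I-c)$ the compression of $A$. By \eqref{eq:cAc}, the elements of $\A$ with zero compression are the operators $tc+g+g^T$ with $g\in\T$. Also $g^Tg\in\R c$ for $g\in\T$. We say that $g$ is a \emph{unit} if $g^Tg=c$.

For every projection $p\in\B$, Lemma~\ref{lem:compress} provides $S_p\in\A_+$ with $\ker S_p=\ker(c+p)$. If $p$ is primitive, the compression of $S_p$ is a positive multiple of $p$, and we scale it to equal $p$. If $0\ne p\ne I-c$, then for large $\lambda$ the operator $S_p-\lambda c$ is singular and has exactly $\rank p$ positive eigenvalues. By \eqref{eq:inertia}, $\rank p\ge m$.

\emph{Step 3: for every unit $g\in\T$, the operator $p=gg^T$ is a primitive projection in $\B$.} It is a projection of rank $m$, and $\ker(g+g^T)=\ker(c+p)$. By Lemma~\ref{lem:kernel}, some element of $\A_+$ has this kernel. Its compression has the same range as $p$, so $p\in\B$. The rank bound of Step 2 shows that $p$ is primitive. By polarization, $g'g^T+gg'^T\in\B$ for all $g,g'\in\T$.

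\emph{Step 4: let $g\in\T$ be a unit, let $p=gg^T$, and let $B\in\B$ satisfy $B=pB+Bp$. Then $B=g'g^T+gg'^T$ for some $g'\in\T$.} Note that $pBp=0$. If $p=I-c$, then $B=0$. Otherwise let $S=S_p$, let $W=\ker S\ne0$, and take $w$ generic in $W$. We have
\begin{equation}\label{eq:sep}
B'\in\B,\quad B'w=0\quad\Longrightarrow\quad B'\in\R p .
\end{equation}
Indeed, $B'^2\in\B$ is positive semidefinite and vanishes at the generic vector $w$. So $B'$ annihilates $W$, and $B'\in p\B p$.

Both $c$ and $g+g^T$ belong to the space $E$ of Lemma~\ref{lem:face}. Since $c$ has least rank, Lemma~\ref{lem:face}(i) shows that $S^+c$ is a multiple of a projection. Thus $cS^+c=\alpha c$ with $\alpha>0$. Let $r\in R=\A w\cap W^\perp$, and put
\[
r'=r-\alpha^{-1}cS^+r\in R,\qquad z=S^+r' .
\]
Then $cz=0$ and $z\in W^\perp=\im(c+p)$, so $z\in\im p$. Since $pSp=p$, we get $z=pSz=pr'=pr$. By Lemma~\ref{lem:face}(ii),
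\[
g^Tr=(g+g^T)z=(g+g^T)S^+r'\in R .
\]

Now choose $A\in\A$ with compression $B$. Then $Aw=cAw+Bw$ and $Bw=pBw$, so $Aw\in R$. Taking $r=Aw$ above, we find $A'\in\A$ with $A'w=g^TBw\in\im c$. By \eqref{eq:sep}, the compression of $A'$ is a multiple of $p$. Both $S$ and $c$ annihilate $w$. Subtracting multiples of them, we may assume that $A'=g'+g'^T$ with $g'\in\T$. Then $g'^Tw=g^TBw$ and $g^Tw=0$, so
\[
(g'g^T+gg'^T)w=pBw=Bw .
\]
By Step 3 and \eqref{eq:sep}, $g'g^T+gg'^T-B\in\R p$. Subtracting a multiple of $g$ from $g'$ gives equality.

\emph{Step 5: $\B\T\subseteq\T$.} Fix $B_0\in\B$. The symmetric form $\beta(g,g')=\tr(g^TB_0g')$ on $\T$ has a basis of unit eigenvectors for the inner product $\tr(g^Tg')$. Let $g$ be one of them, and put
\[
p=gg^T,\qquad B=pB_0+B_0p-2pB_0p\in\B .
\]
Step 4 gives $g'\in\T$ with $B=g'g^T+gg'^T$. Since $\tr B=0$, the vector $g'$ is orthogonal to $g$. Hence
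\[
0=2\beta(g,g')=\tr(B_0B)=\tr(B^2).
\]
So $B=0$, which means that $B_0$ commutes with $p$. Therefore $B_0g=pB_0p\,g\in\R g$. These vectors $g$ span $\T$, and the claim follows.

\emph{Step 6: conclusion.} Let $p_1\in\B$ be primitive, and complete it to mutually orthogonal primitive projections with $p_1+\dots+p_k=I-c$. We can write
\[
S_{p_i}=t_ic+h_i+h_i^T+p_i,\qquad h_i=p_ih_ic .
\]
The operator $\sum_iS_{p_i}-I$ has zero compression, so $h=\sum_ih_i\in\T$. By Step 5, $h_1=p_1h\in\T$, and hence $p_1\in\A$. Primitive projections span $\B$, so $\B\subseteq\A$. Thus $\A$ consists exactly of the operators $tc+g+g^T+B$ with $t\in\R$, $g\in\T$ and $B\in\B$. The square of such an operator is
\[
(t^2c+g^Tg)+(tg+Bg)+(tg+Bg)^T+(gg^T+B^2),
\]
which lies in $\A$ by Steps 2, 3 and 5.
\end{proof}

\section{Applications}
\subsection{Application 1: Simplicial Product Spaces and Polyhedra}
A polyhedron is \emph{simple} if, at each of its points, the normals of the facets through that point are linearly independent. Products of simplices and Euclidean spaces are simple. Near a point on exactly $k$ facets, a simple polyhedron coincides with $\R^{d-k}\times\R^k_{\ge0}$ in suitable affine coordinates.

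\begin{corollary}\label{cor:poly}
A polyhedron has a stable reparameterization if and only if it is simple. In that case, a smooth map $\varphi:\M\to\F$ is stable at $\theta$ if and only if there are local coordinates $(s,z_1,\dots,z_k,t)$ around $\theta$, with $z_i\in\R^{m_i}$ and $m_i\ge1$, in which
\begin{equation}\label{eq:normal}
\varphi(s,z_1,\dots,z_k,t)=(s,\|z_1\|^2,\dots,\|z_k\|^2).
\end{equation}
Here $k$ is the number of facets through $\varphi(\theta)$, and $\F$ is written in the affine coordinates above.
\end{corollary}
\begin{proof}
In a Jordan algebra, each primitive projection spans an extreme ray of $\A_+$. If $\A_+$ is polyhedral, there are finitely many of them. By spectral decomposition, $\A$ is then a finite union of spans of orthogonal families, so one such family spans $\A$. Thus $\A_+$ is an orthant generated by mutually orthogonal projections. Theorem~\ref{thm:main} now shows that simplicity is necessary. For sufficiency, apply Theorem~\ref{thm:exist} with $G$ the vector of facet slacks.

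The map \eqref{eq:normal} satisfies Proposition~\ref{prop:equiv}(b), since an admissible vector has $|h_i|\le C\|z_i\|$ in the last $k$ coordinates. Conversely, let $\varphi=(s,\varphi_1,\dots,\varphi_k)$ be stable at $\theta$. Setting one coordinate to zero in (c) gives
\[
\dist(\cdot,\varphi_i^{-1}(0))^2\le C\varphi_i\quad\text{near }\theta .
\]
It is known that this forces the Morse--Bott property~\cite{RB}; the argument is short. By the splitting lemma, $\varphi_i=\|z_i\|^2+\rho(\xi)$ in suitable coordinates $(z_i,\xi)$, with $\rho\ge0$ and $\nabla^2\rho(0)=0$. Taylor expansion at a nearest zero gives $\rho(\xi)\le o(1)\dist(\xi,\rho^{-1}(0))^2$. Together with the previous inequality, this gives $\rho=0$ near $0$. So $\varphi_i=\|z_i\|^2$ for a submersion $z_i$ into some $\R^{m_i}$.

Let $W=\bigcap_i\ker Dz_i(\theta)$. Use (c) to lift lines through $\varphi(\theta)$ in the $s$ directions. All $z_i$ vanish on these lifts, so $Ds(\theta)$ is surjective on $W$. Hence $T_\theta\M=\ker D\varphi(\theta)+W$, and the space $V$ of Proposition~\ref{prop:blowup} is $T_\theta\M/W$. The Hessians of the $\varphi_i$ generate the extreme rays of $\A_+$ and have ranks $m_i$ on $V$. By Theorem~\ref{thm:main} and the first paragraph, they are multiples of mutually orthogonal projections that sum to $I$. So $\dim V=\sum_im_i$. Thus $(s,z_1,\dots,z_k)$ is a submersion at $\theta$, and it extends to a coordinate system.
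\end{proof}

In particular, if $\dim\M=\dim\F$, then every $m_i$ equals $1$ and $t$ is absent. The Hadamard map is locally the only stable reparameterization of this dimension.

The $\ell_1$ ball in $\R^d$ and the Birkhoff polytope of $d\times d$ doubly stochastic matrices are not simple for $d\ge3$. For such sets, stability fails by a power of $\eps$.

\begin{proposition}\label{prop:loss}
Let $v_0$ be a non-simple vertex of a polytope $\F$, and let $\varphi:\M\to\F$ be smooth with $\varphi(\theta_0)=v_0$. There is $\eta>0$ such that, for every small $\eps>0$, some normalized objective has an $\eps$-KKT point $\theta_\eps$ of \eqref{Ps} whose image is not an $\eta\sqrt\eps$-KKT point of \eqref{P}. Moreover $\theta_\eps\to\theta_0$ as $\eps\to0$.
\end{proposition}
\begin{proof}
Take coordinates with $\theta_0=0$ and $v_0=0$. Since $v_0$ is a vertex, $\varphi(u)=P(u)+O(\|u\|^3)$ with $P$ quadratic. For $e\in\operatorname{int}N(v_0)$, the form $H_e$ is definite modulo the common kernel of the $H_y$. So the convex cone generated by the image of $P$ is closed. If this cone is smaller than $T(v_0)$, there is a unit vector $y\notin N(v_0)$ with $H_y\succeq0$. For $f=\ip y\cdot$, the point $\theta_0$ is then a $0$-KKT point and $v_0$ is not, which proves the claim.

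Otherwise each generator $r_j$ of an extreme ray of $T(v_0)$ equals $P(u_j)$ for some $u_j$. The inner normals $y$ of the facets containing that ray span $r_j^\perp$, and they satisfy $H_y\succeq0$ and $H_y(u_j,u_j)=0$. Hence $H_yu_j=0$ for all $y\perp r_j$. The bilinear map associated with $P$ therefore satisfies $P(u_i,u_j)\in\R r_i\cap\R r_j=\{0\}$ for $i\ne j$.

The generators are linearly dependent. After rescaling, a minimal dependence reads $x:=\sum_{j\in J}r_j=\sum_{j\in J'}r_j$, where $J$ and $J'$ are disjoint and $|J'|\ge2$. Fix $k\in J'$. By minimality, there is a unit vector $y$ that is orthogonal to $r_j$ for $j\in J$ but not to $r_k$.

Put $\theta=\rho\sum_{j\in J}u_j$ for small $\rho>0$. Then
\[
v:=\varphi(\theta)=\rho^2x+O(\rho^3),\qquad\|D\varphi(\theta)^*y\|=O(\rho^2).
\]
Every facet inequality at $v_0$ either is constant along $r_k$ or has slack at least $\rho^2\ip{\nabla\ell}{r_k}-O(\rho^3)$ at $v$. So $v\pm\frac12\rho^2r_k\in\F$, and a fixed multiple of $\rho r_k$ is admissible at $v$. Take $f=-\frac12\ip y{\cdot-v}^2$. Then $f\circ\varphi$ has zero gradient at $\theta$ and Hessian at least $-C\rho^4I$. By Lemma~\ref{lem:curves}(ii), some test curve at $v$ has $(f\circ\gamma)''(0)\le-\rho^2/C$. Choose $\rho$ so that $C\rho^4=\sqrt\eps$.
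\end{proof}

\subsection{Application 2: Conic Constraints}
\begin{corollary}\label{cor:cones}
A closed convex cone has a stable reparameterization if and only if it is linearly isomorphic to a product of a linear space, half-lines, second-order cones, and real, complex or quaternionic positive semidefinite cones.
\end{corollary}
\begin{proof}
A closed convex cone is its own tangent cone at the origin. Apply Theorems~\ref{thm:main} and~\ref{thm:exist}.
\end{proof}

This excludes the exponential cone, every homogeneous cone that is not symmetric, and the exceptional symmetric cone. Second-order cones are included, but the manifold must be very large.

\begin{corollary}\label{cor:soc}
For $n\ge2$, the least dimension of a stable reparameterization of $\{(t,z)\in\R\times\R^n:\|z\|\le t\}$ lies between $2^{\lfloor n/2\rfloor}$ and $2^{\lceil n/2\rceil+1}$.
\end{corollary}
\begin{proof}
We use the standard fact~\cite{LM} that $n\ge2$ anticommuting involutions of a nonzero complex vector space require dimension at least $2^{\lfloor n/2\rfloor}$, and that Hermitian ones exist in this dimension.

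Apply Theorem~\ref{thm:main} at a preimage of the apex. We obtain a Jordan algebra $\A$ of dimension $n+1$ on a space $V$ with $\dim V\le\dim\M$, such that $\A_+$ is a second-order cone. All boundary rays of $\A_+$ are extreme, so no element of $\A$ has three distinct eigenvalues. Each boundary ray contains exactly one projection, and these rays form a connected set. So all projections other than $0$ and $I$ have the same rank. Taking complements shows that this rank is $\frac12\dim V$. Hence every traceless element of $\A$ has a scalar square. The traceless elements therefore have a basis of $n$ anticommuting involutions, and complexifying $V$ gives the lower bound.

For the upper bound, take $n+1$ anticommuting Hermitian involutions $P_1,\dots,P_{n+1}$ of $\mathbb C^{2^{\lceil n/2\rceil}}$, viewed as a real space. Then $\A=\spn(I,P_1,\dots,P_n)$ is a Jordan algebra, and $tI+\sum_iz_iP_i\succeq0$ exactly when $\|z\|\le t$. If $w$ is a unit eigenvector of $P_{n+1}$, then $w,P_1w,\dots,P_nw$ are orthonormal, so $w$ is separating. Apply Theorem~\ref{thm:exist}.
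\end{proof}

The squared slack $y\mapsto y\circ y$ of~\cite{LFF} uses only $n+1$ variables for this cone. For large $n$, neither it nor any other reparameterization of polynomial dimension is stable. The lower bound comes from the apex, and it does not apply to sets with smooth boundary such as the Euclidean ball.

\section{Conclusion}
A smooth reparameterization that preserves approximate second-order KKT points is, to second order, the quadratic map of a Jordan algebra. This identifies the cones and polyhedra for which such a reparameterization exists, and it gives all of them for products of simplices.

Two questions remain. For a general convex set, our necessary condition concerns tangent cones, while our sufficient condition requires a nondegenerate description \eqref{eq:nondeg}. We have not proved that stability forces such a description, even locally. Also, our results concern the stable correspondence of Definition~\ref{def:stable}. They do not classify reparameterizations that are required to preserve only exact KKT points.

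\end{document}
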